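\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Markov bases for toric homogeneous Markov chain models with paths of unequal lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive Markov bases for two-state toric homogeneous Markov chain models when the observed paths have arbitrary lengths. The degree of a Markov basis is then unbounded, but only because of fibers in which no path changes its state. On all other fibers of the model without initial parameters, moves of degree two suffice as soon as two lengths differ, although degree three is needed for equal lengths. For the model with initial parameters the two degrees are interchanged. For any number of states we give a degree bound, independent of the number and the lengths of the paths, under a connectivity condition on the transition counts. We also characterize the transition graphs for which such a bound holds on every fiber.
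\end{abstract}

\section{Introduction}

Let $\omega=(s_1,\dots,s_T)$, $T\ge3$, be a path of a Markov chain with states $1,\dots,S$. The toric homogeneous Markov chain (THMC) model without initial parameters \cite{ascb} is
\begin{equation}\label{eq:m1}
p(\omega)=c_T\,\beta_{s_1s_2}\cdots\beta_{s_{T-1}s_T},
\end{equation}
and the THMC model with initial parameters is
\begin{equation}\label{eq:m2}
p(\omega)=c_T\,\gamma_{s_1}\beta_{s_1s_2}\cdots\beta_{s_{T-1}s_T},
\end{equation}
where $c_T$ normalizes the probabilities for each $T$. For $S=2$, Takemura and Hara \cite{TH} found a Markov basis of degree two for \eqref{eq:m2}. Hara and Takemura \cite{HT} found one of degree three for \eqref{eq:m1}, as conjectured by Eriksson \cite{E}. They call their cubic moves sliding moves. For \eqref{eq:m1} with three states and no self-transitions, Haws et al.\ \cite{HMTY} proved the degree bound six, and Nor\'en \cite{N} lowered it to two.

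All these results assume that the observed paths share one value of $T$. Data often have to be truncated to meet this assumption. The example in \cite{HT}, for instance, uses only the first four children of each family. In this paper we ask what becomes of the Markov basis, and of the sliding moves in particular, when each path is kept at its own length. We have not found this question in the literature.

For two states we answer it for both models. The finiteness found in \cite{TH,HT} is lost, since constant paths of different lengths encode partition identities. However, a single change of state anywhere in the data restores it. Moreover, a single path of a different length makes the sliding moves unnecessary. For general $S$ we prove a degree bound depending only on $S$ for a wide class of fibers of \eqref{eq:m1}.

The statistical use of these results is the exact conditional test by a random walk on a fiber \cite{DS}; see also \cite{BM} for exact tests of Markov chains. A degree bound $d$ says that the walk which redraws $d$ paths at a time is irreducible.

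Section 2 fixes notation and describes the moves. The theorems are stated in Section 3 and proved in Section 4. Section 5 works out a small fiber, and Section 6 lists what remains open.

\section{Preliminaries}
\subsection{Notation and terminology}

By the \emph{length} $|\omega|$ of a path we mean its number $T-1$ of transitions. A \emph{sample} is a list $X=(\omega_1,\dots,\omega_n)$ of paths with prescribed lengths $N_1,\dots,N_n\ge2$. For a set $J$ of indices put $N(J)=\sum_{l\in J}N_l$. Auxiliary sequences of states, of any length $\ge 0$, are called \emph{walks}.

The \emph{count} $b(\omega)$ of a path or walk is the $S\times S$ matrix of its transition frequencies. We write $\|\cdot\|$ for the sum of the absolute values of the entries. The sufficient statistic for \eqref{eq:m1} is $b=(b_{ij})=\sum_l b(\omega_l)$. Let $x_i$ and $y_i$ be the numbers of paths starting and ending at $i$. Then
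\begin{equation}\label{eq:flow}
x_i-y_i=\sum_j (b_{ij}-b_{ji}).
\end{equation}
The sufficient statistic for \eqref{eq:m2} consists of $b$ and the $x_i$.

A \emph{fiber} is the set of samples with given lengths and a given sufficient statistic. The conditional distribution on it is uniform. A \emph{move of degree at most $d$} replaces at most $d$ paths and stays in the fiber. Samples joined by a sequence of such moves are \emph{connected in degree $d$}. Interchanging two paths of equal length has degree two. Hence for $d\ge2$ it makes no difference whether we use samples or contingency tables, one table for each length. A \emph{Markov basis} for a finite set of lengths is a set of moves connecting the tables of every fiber whose lengths belong to that set. A move is \emph{indispensable} if it belongs, up to sign, to every Markov basis.

A transition $ii$ is a \emph{loop}, and a transition $ij$ with $i\ne j$ is a \emph{change}. As in \cite{HT}, a path is \emph{flat} if it has no change and \emph{single-step} if it has one. A fiber is \emph{flat} if $b$ is diagonal.

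The \emph{support} of $b$ is the directed graph formed by the transitions with $b_{ij}>0$. Its vertices are the \emph{observed} states. Cycles are directed and simple, and a loop is a cycle. Connectivity of graphs always ignores directions. The \emph{imbalance} of $b$ is
\[
m=\sum_i\max\Bigl\{\sum_j(b_{ij}-b_{ji}),\,0\Bigr\}=\frac12\sum_i|x_i-y_i| .
\]
By Euler's theorem, a non-zero $b$ is the count of a single walk if and only if its support is connected and $m\le1$.

\subsection{Some classes of moves}

First let $S=2$. A non-flat path visits both states, so its loops can be divided between $11$ and $22$ in any way without altering its initial state or its changes. This gives two moves of degree two for both models.

In a \emph{loop exchange}, one non-flat path trades a loop $11$ for a loop $22$ of another. In a \emph{loop transfer}, $\omega_l$ is flat at $i$ and $\omega_h$ is non-flat, with $N_h\le N_l$. The new $\omega_l$ is $\omega_h$ with $N_l-N_h$ loops $ii$ inserted, and the new $\omega_h$ is flat at $i$.

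The \emph{sliding move} of \cite{HT} acts on three paths of one length $N$: a flat path at $1$ and two single-step paths in the same direction. It makes the flat path flat at $2$ and turns $N$ loops $22$ of the other two paths into loops $11$. An example is
\begin{equation}\label{eq:slide}
\{111,122,122\}\leftrightarrow\{222,112,112\}.
\end{equation}

Unequal lengths bring in a new class. Consider an identity
\begin{equation}\label{eq:ppi}
u_1+\dots+u_p=v_1+\dots+v_q
\end{equation}
between lengths, with no number occurring on both sides. The associated \emph{flip} takes flat paths at $1$ of lengths $u_1,\dots,u_p$ and flat paths at $2$ of lengths $v_1,\dots,v_q$, and reverses the states of all of them. It is a move of degree $p+q$ for \eqref{eq:m1}. The flip is \emph{primitive} if \eqref{eq:ppi} has no proper subidentity. It is \emph{homogeneous primitive} if $p=q$ and no proper subidentity has equally many terms on both sides. Such a flip is a move for \eqref{eq:m2}. A primitive identity with terms at most $M$ satisfies $p+q\le2M-1$ (see \cite{DGS} or \cite[Chapter 6]{St}).

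Finally let $S$ be arbitrary and let $E$ be a walk of length $N_1+\dots+N_n$. Given an ordering of the indices, we can cut $E$ into consecutive paths with the lengths taken in that order. We call the resulting sample a \emph{cutting} of $E$. It has $n+1$ \emph{cut points}, including the two ends of $E$. Transposing two neighbors in the ordering affects only two paths. Hence, for the model \eqref{eq:m1},
\begin{equation}\label{eq:cut}
\text{all cuttings of one walk are connected in degree two.}
\end{equation}

\section{Main results}

The known two-state results are as follows. Our proofs do not rely on them.

\begin{proposition}[\cite{TH,HT}]
Let $S=2$ and let all paths have the same length. Then the moves of degree at most two form a Markov basis for \eqref{eq:m2}. The moves of degree at most two and the sliding moves form a Markov basis for \eqref{eq:m1}.
\end{proposition}

For arbitrary lengths we have the following two theorems.

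\begin{theorem}\label{th:1}
Consider \eqref{eq:m1} with $S=2$.
\begin{enumerate}
\item[(i)] A non-flat fiber is connected in degree two if the lengths are not all equal, or if $b_{12}b_{21}>0$.
\item[(ii)] For every finite set of lengths, the moves of degree at most two, the sliding moves and the primitive flips form a Markov basis. Every primitive flip is indispensable. For the set $\{2,\dots,M\}$, $M\ge3$, the largest degree in a minimal Markov basis is $2M-1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:2}
Consider \eqref{eq:m2} with $S=2$. Every non-flat fiber is connected in degree three, and in degree two if $b_{21}\ge\min(y_1,x_2)$. For every finite set of lengths, the moves of degree at most three and the homogeneous primitive flips form a Markov basis.
\end{theorem}

Degree three is needed in Theorem \ref{th:2}. Take the lengths $2,3,6$, with $(b_{11},b_{12},b_{21},b_{22})=(5,1,0,5)$ and $x_1=2$. The longest path cannot be flat, so the fiber consists of the two samples
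\[
(111,\,2222,\,1111222),\qquad(222,\,1111,\,1112222).
\]
Thus the largest degrees needed on non-flat fibers are as follows.
\begin{center}
\begin{tabular}{l|cc}\hline
 & equal lengths & lengths not all equal\\ \hline
without initial parameters & 3 & 2\\
with initial parameters & 2 & 3\\ \hline
\end{tabular}
\end{center}

We turn to general $S$. The next theorem extends the principle that the degree is bounded once the states are linked by observed changes.

\begin{theorem}\label{th:3}
Consider \eqref{eq:m1} with any $S\ge 2$, any $n$ and any lengths.
\begin{enumerate}
\item[(i)] If the support of $b$ is connected and $m\le1$, then the fiber is connected in degree $2S+1$.
\item[(ii)] There is a constant $C$, depending only on $S$, with the following property. If the transitions with $b_{ij}>Cm$ connect the observed states, then the fiber is connected in degree $C$.
\end{enumerate}
\end{theorem}

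For independent paths from a stationary irreducible chain we have $m=O_p(\sqrt n)$, while the frequency of each possible transition grows at least linearly in $n$. So the condition in (ii) holds with probability tending to one, whatever the lengths are.

Two examples show the limits of Theorem \ref{th:3}. First take $S$ paths of length $N$, with $b_{ii}=N-1$ and $b_{i,i+1}=1$ for all $i$ modulo $S$, and no other transitions. No path can be flat, so all are single-step. The values of the $b_{ii}$ force all changes to occur at one common time, which is arbitrary. Hence degree $S$ is needed, and the linear order in (i) is optimal.

Next let $1\le h<M$, $M\ge3$, and take $M-1$ paths of length $M$ and $M$ paths of length $M-1$. Let the non-zero entries of $b$ be
\begin{equation}\label{eq:ex}
b_{13}=b_{23}=h,\qquad b_{11}=b_{22}=M(M-1)-h .
\end{equation}
The paths starting at $1$ have total length $M(M-1)$. They are therefore exactly the paths of length $M$ or exactly those of length $M-1$, and both cases occur. So degree $2M-1$ is needed, while $m=2h$. Thus (i) fails for $m=2$, and for $S\ge 3$ the threshold in (ii) must grow linearly in $m$.

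Our last theorem concerns structural zeros.

\begin{theorem}\label{th:4}
Let $G$ be a directed graph on the states, and consider \eqref{eq:m1} with only the transitions of $G$ allowed. There is a $d$ such that all fibers, for all $n$ and all lengths, are connected in degree $d$ if and only if $G$ has no two vertex-disjoint cycles.
\end{theorem}

In particular the three-state model of \cite{HMTY,N} has bounded degree for arbitrary lengths.

\section{Proof of the main theorems}

We begin with three lemmas that serve for both two-state models, and then prove Theorems \ref{th:1} and \ref{th:2}. The last two subsections treat general $S$.

\subsection{Patterns of two-state samples}

Let $S=2$, and number the paths so that $N_1\le\dots\le N_n$. Put $K=b_{12}+b_{21}$ and $D=b_{12}-b_{21}$. Let $k_l$ be the number of changes in $\omega_l$, and let $F_i$ be the set of indices of the paths flat at $i$. We call $(k,F_1,F_2)$ the \emph{pattern} of the sample. A path is \emph{odd} or \emph{even} according to the parity of $k_l$, and $o=o(k)$ is the number of odd paths.

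An odd path contributes $+1$ to $D$ if it starts at $1$ and $-1$ if it starts at $2$. An even path contributes $0$. Hence $(o+D)/2$ odd paths start at $1$ and $(o-D)/2$ start at $2$.

Conversely, let $0\le k_l\le N_l$ and $\sum k_l=K$, and let $F_1,F_2$ partition $\{l:k_l=0\}$. The initial state and the division of the loops of each non-flat path can be chosen freely. So this pattern occurs in the fiber of \eqref{eq:m1} if and only if
\begin{equation}\label{eq:P1}
N(F_1)\le b_{11},\qquad N(F_2)\le b_{22},\qquad o\ge|D| .
\end{equation}
It occurs in the fiber of \eqref{eq:m2} if and only if in addition
\begin{equation}\label{eq:P2}
x_1-\frac{o+D}2-|F_1|\ge0,\qquad x_2-\frac{o-D}2-|F_2|\ge0 .
\end{equation}
The left sides of \eqref{eq:P2} are the numbers of even non-flat paths starting at $1$ and at $2$.

\begin{lemma}\label{lem:same}
In either model, two samples of one fiber with the same pattern are connected in degree two.
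\end{lemma}

\begin{proof}
We may interchange the initial states of two odd paths, or of two even non-flat paths, keeping the loops of each. In \eqref{eq:m1} we may also switch the initial state of a single even non-flat path. In this way we make the initial states agree. Loop exchanges then make the counts of corresponding paths agree. The remaining differences are moves of degree one.
\end{proof}

We may therefore speak of patterns being connected.

\begin{lemma}\label{lem:pair}
Suppose that two patterns of one fiber, in either model, differ only at two indices $l,h$, and that both paths are non-flat in the second pattern. Then the patterns are connected in degree two.
\end{lemma}

\begin{proof}
We replace $\omega_l,\omega_h$ in a suitable sample of the first pattern. The new paths are non-flat and have the same total number of changes, so they can hold the loops of the old pair. It remains to preserve $D$ and the initial frequencies.

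If $o$ is unchanged, we keep or interchange the two initial states, so that each goes with the same parity as before. If $o$ changes, then one pair is odd--odd and the other is even--even. In that case it suffices that $\omega_l,\omega_h$ start at different states. For then we keep these states, and both pairs contribute $0$ to $D$.

If $o$ falls by two, then $o-2\ge|D|$. So odd paths start at both states, and we may assign different states to $l$ and $h$. Suppose that $o$ rises by two. At most one of $\omega_l,\omega_h$ is flat, and in \eqref{eq:m1} the initial state of an even non-flat path is free. In \eqref{eq:m2}, let $i$ be any state at which neither of the two is flat. Condition \eqref{eq:P2} for the second pattern shows that some even non-flat path of the first pattern starts at $i$. Again we may assign different states to $l$ and $h$.
\end{proof}

\begin{lemma}\label{lem:noflat}
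In either model, the patterns of one fiber that have no flat path are connected in degree two.
\end{lemma}

\begin{proof}
By \eqref{eq:P1} and \eqref{eq:P2}, these patterns are the vectors $k$ with $1\le k_l\le N_l$ and $\sum k_l=K$ such that $o(k)$ lies in a fixed interval. Let $k\ne k'$ be two of them. We reduce $\sum|k_l-k'_l|$ by Lemma \ref{lem:pair}. Put $I_+=\{l:k_l>k'_l\}$ and $I_-=\{l:k_l<k'_l\}$. Both sets are non-empty.

If $k_l$ and $k_h$ have different parities for some $l\in I_+$ and $h\in I_-$, move one unit from $k_l$ to $k_h$. This preserves $o(k)$. The corresponding step applies to $k'$. If neither step is available, then $k$ has constant parity on $I_+\cup I_-$, and so has $k'$. Take any $l\in I_+$ and $h\in I_-$. If the two parities agree, move two units from $k_l$ to $k_h$. If they differ, then $|o(k)-o(k')|=|I_+\cup I_-|\ge2$. Moving one unit then changes $o(k)$ by two towards $o(k')$, so it stays in the interval.
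\end{proof}

\subsection{Proof of Theorem \ref{th:1}}

Suppose that $K>0$. If $k_l=0$ and $k_h\ge2$, replace these entries by $1$ and $k_h-1$. This preserves \eqref{eq:P1}, so Lemma \ref{lem:pair} applies. If $K\ge n$, repetition removes all flat paths, and Lemma \ref{lem:noflat} connects the fiber.

Now let $K<n$ and $r=n-K$. Repetition gives $k_l\le1$ for all $l$. By loop transfers we make $\omega_1,\dots,\omega_r$ the flat paths. Reversing time if necessary, we assume $b_{12}>0$. By Lemma \ref{lem:same} we can then let $\omega_n$ go from $1$ to $2$. Call a sample with these properties \emph{reduced}. It remains to connect the reduced samples.

\medskip\noindent\emph{Unequal lengths.}
Let $J=\{1,\dots,r,n\}$. Since $N_1<N_n$, the lengths in $J$ are not all equal. For a reduced sample $X$ let $a=a(X)$ be the number of loops $11$ in the paths indexed by $J$. These paths form a cutting of the walk
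\[
E_a=\underbrace{1\cdots1}_{a+1}\,\underbrace{2\cdots2}_{N(J)-a}.
\]
If $a(X)=a(Y)$, then $X$ and $Y$ are connected in degree two by \eqref{eq:cut} and Lemma \ref{lem:same}. So let $a=a(X)<a(Y)$. It suffices to raise $a(X)$ by one. Note that $0<a+1<N(J)$, and that some single-step path of $X$ outside $J$ has a loop $11$.

We claim that $J$ has an ordering in which $a+1$ is not a partial sum of the lengths. Indeed, suppose that $N(I)=a+1$ for some $I\subset J$. There are $l\in I$ and $h\in J\setminus I$ with $N_l\ne N_h$. List $I\setminus\{l\}$ first, then $h$, then $l$, then the rest. The partial sums pass through
\[
a+1-N_l,\qquad a+1-N_l+N_h,\qquad a+1+N_h
\]
and miss $a+1$.

By \eqref{eq:cut} we pass to the cutting of $E_a$ in such an ordering. The change is the $(a+1)$th transition of $E_a$, so it is not the last transition of its path. That path thus has a loop $22$, which we exchange for a loop $11$ outside $J$. A loop transfer within $J$, if needed, yields a reduced sample with the value $a+1$.

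\medskip\noindent\emph{Equal lengths $N$.}
Patterns with all $k_l\le1$ and the same $|F_1|$ differ by a permutation of the paths. By \eqref{eq:P1} the possible values of $|F_1|$ form an interval. Suppose that $f+1$ and $f$ both occur. Start from a pattern with $|F_1|=f+1$, and fix $e\in F_1$.

If $b_{12}b_{21}>0$, choose $l,h$ with $k_l=k_h=1$. Make $l$ flat at $2$ and put $k_h=2$. The new pattern has $|F_1|=f+1$, $|F_2|=r-f$ and $o=K-2\ge|D|$, so it satisfies \eqref{eq:P1}. Lemma \ref{lem:pair} for the indices $l,h$ connects it to the starting pattern. The same lemma for $e,h$ connects it to a pattern with all entries at most one and $|F_1|=f$. This completes the proof of (i).

If $b_{21}=0$, the single-step paths contain $b_{22}-(r-f-1)N\ge N$ loops $22$. Each of them has $N-1$ loops, so there are at least two. By loop exchanges we collect at least $N$ loops $22$ in two of them. A sliding move then lowers $|F_1|$ to $f$.

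\medskip\noindent\emph{Flat fibers.}
Two samples of a flat fiber satisfy $N(F_1\setminus F_1')=N(F_1'\setminus F_1)$. Terms common to both sides are removed by interchanging paths of equal length. The rest of the identity splits into primitive identities, whose flips connect the samples. The two sides of a primitive flip are the only tables in their fiber, because a third table would give a proper subidentity. So the flip is indispensable. Finally, the identity with $M$ terms $M-1$ and $M-1$ terms $M$ is primitive, and it attains the bound $2M-1$ quoted in Section 2.2. This gives (ii). \qed

\medskip
The proof also shows which fibers with three paths of equal length $N$ are not connected in degree two. They are those with $\{b_{12},b_{21}\}=\{0,2\}$ and $b_{11},b_{22}\ge N$. Each has two components, since a move on two paths cannot change the state of the flat path. As $b_{11}+b_{22}=3N-2$, a minimal Markov basis for the single length $N$ has exactly $2N-2=2T-4$ cubic moves. This is the number predicted in \cite[Conjecture 3]{E}.

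\subsection{Proof of Theorem \ref{th:2}}

Flat fibers are treated as above, now with $|F_1|=|F_1'|$. Let $K>0$, and suppose that $\omega_l$ is flat at $i$. If some $k_h\ge3$, replace $(k_l,k_h)$ by $(2,k_h-2)$. This preserves \eqref{eq:P1} and \eqref{eq:P2}, so Lemma \ref{lem:pair} applies. If some path with $k_h=2$ starts at the state other than $i$, replace $\omega_l,\omega_h$ by two single-step paths with the same initial states and the same pooled loops. Both steps remove a flat path. We repeat them as long as possible.

Consider the resulting sample. If $F_1\ne\emptyset$, then all $k_l\le2$, and every path with two changes starts at $1$. So each transition $21$ lies in a path ending at $1$, and each non-flat path ending at $1$ contains exactly one. This gives $|F_1|=y_1-b_{21}$. If $F_1=\emptyset$, then clearly $y_1\le b_{21}$. The same reasoning applies to $F_2$ and the paths starting at $2$. Hence
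\[
|F_1|=\max(y_1-b_{21},0),\qquad |F_2|=\max(x_2-b_{21},0).
\]
By \eqref{eq:flow} these numbers depend only on the fiber. Let $r$ be their sum. If $r=0$, Lemma \ref{lem:noflat} finishes the proof.

If $r>0$, then all $k_l\le2$, and $n,r,K$ determine how many entries equal $1$ and how many equal $2$. By loop transfers we make $\omega_1,\dots,\omega_r$ the flat paths. By Lemma \ref{lem:pair} we put the other entries of $k$ in a fixed order. If $b_{21}\ge\min(y_1,x_2)$, then $F_1$ or $F_2$ is empty and the pattern is now unique. So the fiber is connected in degree two.

Otherwise $k_l=1$ for all $l>r$. The remaining patterns correspond to the sets $F_1\subset\{1,\dots,r\}$ of the given size for which $N(F_1)$ lies in
\[
H=[\,N_1+\dots+N_r-b_{22},\ b_{11}\,].
\]
This interval has width $\sum_{l>r}(N_l-1)\ge N_n-1$.

Two such patterns that differ by exchanging $l\in F_1$ with $h\in F_2$ are connected in degree three. To see this, we may assume by symmetry between the two patterns that $t=N_l-N_h\ge0$. By \eqref{eq:P1} for the second pattern, the non-flat paths of the first contain at least $t$ loops $22$. Since $t\le N_n-1$, we can place $t$ of them in $\omega_n$. Now reverse the states of $\omega_l$ and $\omega_h$, and turn these $t$ loops into loops $11$.

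Finally let $F\ne F'$ be two admissible choices of $F_1$. Consider the numbers $N(F)-N_l+N_h$ for $l\in F\setminus F'$ and $h\in F'\setminus F$, and suppose that none lies in $H$. Altering one of $l,h$ alters the number by less than $N_n$, so all the numbers lie on one side of $H$. Then all the differences $N_h-N_l$ have the same sign, and $N(F')$ lies on that side too. This is a contradiction. Hence some admissible exchange brings $F$ closer to $F'$, and the theorem follows by induction. \qed

\subsection{Proof of Theorem \ref{th:3}(i)}

For each path of a sample draw an arc from its initial state to its final state. By \eqref{eq:flow}, this multigraph decomposes into $m$ simple directed paths and some cycles. We call the corresponding sets of paths of the sample \emph{chains} and \emph{rings}. A chain has at most $S-1$ paths and is a cutting of a walk. A ring has at most $S$ paths and is a cutting of a closed walk.

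Suppose that some paths form a cutting of a walk $E$, and that a ring of other paths visits a state $v$ of $E$. Insert its closed walk into $E$ at any chosen occurrence of $v$. We obtain a cutting of the longer walk by replacing the ring and one path containing that occurrence. This \emph{insertion} has degree at most $S+1$.

Let $m\le1$ and let the support be connected. Start with the chain, or with any ring if $m=0$. By connectivity we can insert the remaining rings one after another. So every sample is connected to a cutting of a walk with count $b$.

For two such walks write $E\sim E'$ if their cuttings are connected in degree $2S+1$. By \eqref{eq:cut} the choice of cuttings is immaterial. We use induction on $n$. For $n\le2S+1$ there is nothing to prove, so let $n\ge2S+2$. Under the induction hypothesis we have the following lemma.

\begin{lemma}\label{lem:ring}
Let $U$ be a common consecutive piece of $E$ and $E'$. If a cutting of $E$ has two cut points in $U$ at the same state, then $E\sim E'$.
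\end{lemma}

\begin{proof}
A closest pair of such points encloses a ring inside $U$. Delete its closed walk from both $E$ and $E'$. The shortened walks have the same count, so by induction the other paths can be turned into a cutting of the shortened $E'$. Then insert the ring at the place of the deletion.
\end{proof}

We now pass from $E$ to $E'$ by the rotations and transpositions familiar from \cite{U,P}. If $E$ and $E'$ start at different states, then both are closed. Write $E=UV$, where $V$ starts at the initial state of $E'$. One of $U,V$ contains more than $S$ cut points, so $E\sim VU$ by Lemma \ref{lem:ring}.

Hence we may assume that $E\ne E'$ start at the same state. Let $P$ be their longest common prefix, and let $e$ be the next transition of $E'$. Then $E=PZeQ_0$, where $Z$ is a closed walk of positive length. The part of $E'$ after $Pe$ starts at the first state of $Q_0$ and uses exactly the transitions of $Z$ and $Q_0$. Therefore $Z$ and $Q_0$ share a state.

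Let $W$ be the shortest initial piece of $eQ_0$ of positive length that ends at a state $v$ of $Z$. Write $eQ_0=WQ$, and write $Z=UV$ with $U$ ending at $v$. Then
\[
E=PUVWQ\qquad\text{and}\qquad E''=PWVUQ
\]
are walks with count $b$, and $E''$ has a longer common prefix with $E'$. It suffices to prove $E\sim E''$.

Take a cutting of $E$. If $P$ contains its first path or $Q$ contains its last path, keep that path and apply the induction hypothesis to the others. Otherwise all $n-1\ge2S+1$ inner cut points lie in $UVW$. Let $s$ be the number of states of $Z$. None of them is an inner state of $W$. If Lemma \ref{lem:ring} applied to none of $U,V,W$, then $UVW$ would contain at most $s+s+(S-s)\le2S$ cut points. So the lemma applies, and $E\sim E''$. \qed

\subsection{Proof of Theorem \ref{th:3}(ii) and Theorem \ref{th:4}}

We use the following theorem of Ho\c sten and Sullivant, which extends a result of Santos and Sturmfels \cite{SS}.

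\begin{proposition}[{\cite[Theorem 3.5 and Lemma 3.6]{HS}}]\label{prop:HS}
Let $A,B$ be non-negative integer matrices with equally many columns. The elements of the Graver basis of the map
\[
(w_1,\dots,w_n)\mapsto\Bigl(Aw_1,\dots,Aw_n,\sum_lBw_l\Bigr)
\]
have $1$-norm bounded independently of $n$. Consequently, any two non-negative integer vectors with the same image are joined, through such vectors, by steps of bounded $1$-norm.
\end{proposition}

Let $z$ be the number of cycles in the complete directed graph with loops on $S$ states. Split a walk $\omega$ at its first visit to each state, and erase cycles within each piece. There remains a \emph{skeleton} $\sigma$ of length less than $S^2$ that visits the same states as $\omega$, and
\begin{equation}\label{eq:code}
b(\omega)=b(\sigma)+\sum_Z\mu(Z)\,b(Z),
\end{equation}
where $Z$ runs over the cycles and the $\mu(Z)$ are non-negative integers. Conversely, the right side of \eqref{eq:code} is the count of a walk whenever every $Z$ with $\mu(Z)>0$ meets $\sigma$.

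\begin{lemma}\label{lem:small}
There is a constant $g$, depending only on $S$, with the following property. Suppose that
\begin{enumerate}
\item[(a)] the transitions with $b_{ij}>gn$ connect the observed states, or
\item[(b)] the support of $b$ has no two vertex-disjoint cycles.
\end{enumerate}
Then any two samples of the fiber are joined by a sequence of samples in which consecutive members satisfy $\sum_l\|b(\omega_l)-b(\omega'_l)\|\le g$.
\end{lemma}

\begin{proof}
Put $\lambda=S!$ and $N_0=S^2+zS^2\lambda$. Call a path \emph{long} if its length is at least $N_0$. Call a walk \emph{absorbing} if it meets every cycle of the support.

First consider the samples whose long paths are all absorbing. For each index $l$ introduce a vector $w_l$ of non-negative integer variables of three kinds, with all walks taken in the support. There is a variable $u_\omega$ for each walk of length less than $N_0$, a variable $v_\sigma$ for each absorbing walk of length less than $S^2$, and a variable $\mu(Z)$ for each cycle. Let
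\[
Aw_l=\Bigl(\sum u_\omega,\ \sum|\omega|u_\omega,\ \sum v_\sigma,\ \sum|\sigma|v_\sigma+\sum|Z|\mu(Z)\Bigr),
\]
and let $Bw_l$ be the total count of the selected walks and cycles. We require $Aw_l=(0,0,1,N_l)$ if $N_l\ge N_0$, and $Aw_l=(1,N_l,0,0)$ otherwise. We also require $\sum_lBw_l=b$.

By \eqref{eq:code} and its converse, the lists $(Bw_l)$ arising from solutions are exactly the lists $(b(\omega_l))$ of the samples under consideration. There are finitely many possible supports. So Proposition \ref{prop:HS} joins these samples by steps whose size is bounded in terms of $S$. In case (b) this proves the lemma, since a long path contains a cycle and is therefore absorbing.

In case (a) we take $g\ge\max(N_0,2S\lambda)$, and we show that every long path can be made to visit all observed states. Fix a representation \eqref{eq:code} of each path. Say that a path is \emph{rich} in $Z$ if $\mu(Z)\ge S\lambda$. By the choice of $N_0$, every long path is rich in some cycle. Likewise, every transition with $b_{ij}>gn$ lies on a cycle in which some path is rich.

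Suppose that a long path $\omega_l$, rich in $Z_0$, misses an observed state. Among the transitions with $b_{ij}>gn$ choose a shortest undirected route $e_1,\dots,e_p$ from a state of $Z_0$ to a state missed by $\omega_l$. Then $p\le S-1$. For $1\le t\le p$ choose a cycle $Z_t$ through $e_t$ and a path $\omega_{l_t}$ rich in it. Put $l_0=l_{p+1}=l$. Consecutive cycles $Z_t,Z_{t+1}$ meet, and $Z_p$ meets $\omega_l$.

Simultaneously for $t=0,\dots,p$, pass $\lambda/|Z_t|$ copies of $Z_t$ from $\omega_{l_t}$ to $\omega_{l_{t+1}}$. Even if indices repeat, each path receives as many transitions as it gives away, and no multiplicity becomes negative. Every cycle received meets the skeleton of the receiver. Hence we obtain a sample of the fiber, by a step of size at most $2S\lambda$. The skeletons are kept, so no path loses a state, and $\omega_l$ gains one. Repeating this makes all long paths absorbing.
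\end{proof}

\begin{proof}[Proof of Theorem \ref{th:4}]
If $G$ has no two disjoint cycles, case (b) of Lemma \ref{lem:small} applies to every fiber. Each step changes the counts of at most $g$ paths, and paths with equal counts differ by a move of degree one. So $d=g$ suffices.

Conversely, let $Z,Z'$ be disjoint cycles of lengths $p,q$. Take $M-1$ paths of length $pqM$ and $M$ paths of length $pq(M-1)$, and put $b=M(M-1)\{q\,b(Z)+p\,b(Z')\}$. Each path stays on one of the two cycles. As for \eqref{eq:ex}, exactly two assignments of the paths to the cycles occur, and they are complementary. Thus degree $2M-1$ is needed.
\end{proof}

To replace $n$ by $m$ in condition (a), we treat a whole block of paths as one path. The next lemma shows that a small step for a block can be carried out on few of its paths.

\begin{lemma}\label{lem:block}
Let $c,c'$ be counts of walks of length $N_1+\dots+N_n$ with $\|c-c'\|\le g$. Then some sample with count $c$ and some sample with count $c'$ differ in at most $g'=S^2+(g+2)Sz$ paths.
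\end{lemma}

\begin{proof}
Write $c$ as in \eqref{eq:code}, and put $\nu(Z)=\max(\mu(Z)-g-1,0)$. Subtract $\sum\nu(Z)b(Z)$ from both $c$ and $c'$. On every transition affected, the remainder of $c$ is at least $g+1$, so the remainder of $c'$ is at least one. Hence supports and imbalances are unchanged. By Euler's theorem the remainders are counts of two walks, of length less than $S^2+(g+1)Sz$. Insert into both, for each $Z$, an unbroken run of $\nu(Z)$ turns around $Z$. This gives walks $E,E'$ with counts $c,c'$.

Take a cutting of $E$. If a run contains more than $S$ cut points, two of them are at the same state, and the paths between them make a whole number of turns. Set these paths aside and shorten the run by that number of turns in both $E$ and $E'$. When this is no longer possible, at most $g'$ paths remain, and they form a cutting of the shortened $E$. Replace them by a cutting of the shortened $E'$, keeping the paths set aside.
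\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}(ii)]
For $m=0$ the assertion follows from (i). Let $m\ge1$, and let $X,Y$ lie in the fiber. Decompose $X$ into $m$ chains and some rings. Group the rings by the connected components of the graph formed by their transitions. There are at most $S$ groups, and each has the count of a closed walk. Do the same for $Y$.

Partition the indices into \emph{blocks} as follows. An index lying in a chain of $X$ or of $Y$ is a block by itself. Two other indices are in one block if they are in the same group for $X$ and in the same group for $Y$. The number of blocks is
\[
n'\le2Sm+S^2\le(2S+S^2)m .
\]
Each group of $X$ is a union of blocks. By (i) we turn it into a cutting in which the indices of each block are consecutive. Now each block $J$ has the count of a single walk of length $N(J)$. We treat $Y$ in the same way.

The walks of the blocks form two samples of $n'$ paths, both with count $b$ and with lengths $N(J)$. If $C\ge(2S+S^2)g$, they satisfy condition (a) of Lemma \ref{lem:small}. Consider one step of the sequence given by that lemma. It changes the counts of at most $g$ blocks. For each of these, Lemma \ref{lem:block} provides two arrangements of its paths, with the old and the new count, that differ in at most $g'$ paths. By (i) we bring each such block into its first arrangement. One move of degree at most $gg'$ then carries out the step.

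After the last step every block has the same count as in $Y$. A final application of (i) to each block reaches $Y$. Hence $C=\max\{2S+1,\ (2S+S^2)g,\ gg'\}$ has the required property.
\end{proof}

\section{A numerical example}

We illustrate how one longer path replaces a sliding move. The two tables in \eqref{eq:slide} make up an entire fiber, so that move is indispensable \cite{HT}. Add the path $2222$ to the data. The lengths are now $2,2,2,3$, and $(b_{11},b_{12},b_{21},b_{22})=(2,2,0,5)$. The long path must be one of $2222$, $1222$, $1122$, $1112$. Going through these cases gives the five tables of Table \ref{tab:1}.

\begin{table}[htbp]
\centering
\caption{A fiber of \eqref{eq:m1} with lengths $2,2,2,3$}\label{tab:1}
\medskip
\begin{tabular}{c|c|c|c}\hline
short paths & long path & number of samples & $x_1$\\ \hline
111, 122, 122 & 2222 & 3 & 3\\
111, 122, 222 & 1222 & 6 & 3\\
222, 122, 222 & 1112 & 3 & 2\\
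222, 112, 222 & 1122 & 3 & 2\\
222, 112, 112 & 2222 & 3 & 2\\ \hline
\end{tabular}
\end{table}

Consecutive rows differ in two paths. The four moves together perform \eqref{eq:slide} and return the long path to $2222$. For the test of $\gamma_1=\gamma_2$ considered in \cite{HT}, the conditional null distribution of $x_1$ gives probability $9/18$ to each of the values $2$ and $3$.

\section{Concluding remarks}

For two states, paths need not be truncated to a common length in order to run an exact test with small moves. If the data contain a change of state and the lengths are not all equal, then redrawing pairs of paths is enough for \eqref{eq:m1}. Redrawing triples is enough for \eqref{eq:m2}.

For more states our constants are not sharp. The best degree in Theorem \ref{th:3}(i) lies between $S$ and $2S+1$. The constants in Theorem \ref{th:3}(ii) and Theorem \ref{th:4} come from Graver bases, and we have not tried to make them small. It would be useful to know whether the degree in Theorem \ref{th:3}(ii) can also be taken linear in $S$. Moreover, passing from one cutting to another alters the initial frequencies, so our proof of Theorem \ref{th:3} does not apply to \eqref{eq:m2}. The corresponding statement for that model remains open.

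\end{document}
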